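# Limits of Learning Random Linear Gaussian Polytree Models with Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tramontano, Waldmann, Drton and Duarte learn a linear Gaussian polytree on $p$ nodes by running the Chow–Liu algorithm on correlations aggregated across experiments. We determine how far their method can be improved on the random model of their simulations, a uniform polytree with uniform coefficients and error variances. The design is fixed in advance and consists of an observational dataset and a bounded number of perfect interventions, all of comparable size. If the error variances can differ by more than an explicit factor, every estimator needs polynomially many samples to recover the skeleton. We find the exact exponent and attain it with a polynomial-time procedure that knows the parameter ranges. Every aggregation function needs more than the fourth power of this optimal sample size. For the simulated ranges and $o(p)$ targeted nodes, the thresholds are about $p^{0.096}$ for the best estimator, $p^{1.71}$ for the best aggregation function, and up to $p^{2.57}$ for the weighted mean.

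## 1 Introduction

Tramontano et al. [1] estimate the skeleton of a polytree in two steps. They combine the correlation matrices of several experiments entry by entry, and then take a maximum weight spanning tree. For a fixed number of experiments, they prove that $\log p=o(n)$ suffices if all edge correlations stay away from $0$ and $\pm1$. Their simulations use a uniform random polytree, coefficients of absolute value between $0.5$ and $2$, and error variances within a factor of $3$ of each other. One might expect a logarithmic sample to be enough in this setting, at least for some method.

It is not. A random polytree contains directed paths along which the variance grows to a power of $p$. At the top of such a path, neighbouring variables are nearly proportional, and an additional parent of small variance is nearly invisible. This misleads the spanning tree. If the variance also comes back down, the path can sometimes be reversed without leaving the parameter ranges. The additional parent then moves to a neighbouring node, and no method can detect the change.

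Counting these paths gives sharp thresholds. For the ranges above, with $o(p)$ nodes targeted by perfect interventions, exact recovery of the skeleton requires the following sample sizes. The exponents are rounded, and each is proved in both directions.

| Method | Threshold for $n$ | Result |
|---|---|---|
| Weighted mean, the default in [1], with $p^{1-o(1)}$ targeted nodes | $p^{2.566}$ | Theorem 4.1 |
| Best aggregation function | $p^{1.711}$ | Theorem 4.1 |
| Best estimator, given the parameter ranges | $p^{0.096}$ | Theorem 4.3 |

The improvement does not come only from knowing the ranges. A variant of our procedure that uses only sample correlations and the targets already succeeds above $p^{0.577}$ (Theorem 4.4). We also find the optimal exponent for general designs. It depends on the design only through the largest fraction of nodes that no target separates.

## 2 Related work

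The spanning tree approach is due to Chow and Liu [2] and, for polytrees, to Rebane and Pearl [3]. Lou, Hu and Li [4] and Wang et al. [5] give minimax rates for observational data. These rates are $\log p$ divided by a power of a correlation or faithfulness margin. They are worst-case statements over a class, and they do not determine the sample size that a typical model needs.

Large variances need not be an obstacle. Misra, Vuffray and Lokhov [6] learn sparse undirected Gaussian graphs from logarithmically many samples, whatever the condition number. Daskalakis, Kandiros and Yao [7] do the same for DAGs with equal error variances, a class shown to be identifiable in [8]. Sufficient conditions that allow unequal variances appear in [9]. Our lower bound shows that the guarantee of [7] has no analogue when the error variances can differ by a factor of $3$, even for the skeleton of a typical polytree.

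The growth of variances and correlations in simulated DAGs is documented by Reisach et al. [10] and Ormaniec et al. [11], mainly as an artefact that algorithms can exploit. Uhler et al. [12] show that strong faithfulness often fails under random coefficients, which in their model can be close to zero. Failures of correlation-based algorithms under strong dependence are known for Ising models [13, 14]. To our knowledge, no earlier work gives the sample exponent of the random model below, either for Chow–Liu or for the optimal estimator.

Several of our tools are classical. Equation (1) is the tail equation for random linear recursions of Kesten [15], in the form for trees given in [16]. The first step of our procedure is a max–min test in the spirit of [6, 17]. Exponential tilting and the reversal of a Gaussian Markov chain are standard.

## 3 Preliminaries

### 3.1 Notation for Graphs

A *polytree* $G$ on $V=\{1,\dots,p\}$ is a DAG whose skeleton $\mathcal S$ is a tree. Every node counts as its own ancestor and descendant. A *trek* is a path without colliders. For an estimate $\hat{\mathcal S}$ of the skeleton, the structural Hamming distance is $\mathrm{SHD}=|\hat{\mathcal S}\,\triangle\,\mathcal S|$.

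If $v$ has a parent, then $\{v\}\cup\mathrm{pa}(v)$ is a *family* with *head* $v$. The *moral graph* joins any two nodes that lie in a common family. In a polytree, the incidence graph between nodes and families is a tree. Hence the families are the blocks (biconnected components) of the moral graph, and any two nonadjacent nodes of the moral graph are separated by a single node.

### 3.2 Random Linear Structural Causal Models

A *model* $M$ consists of a polytree and the parameters of the equations
$$X_v=\sum_{u\in\mathrm{pa}(v)}\lambda_{uv}X_u+\varepsilon_v,\qquad \varepsilon_v\sim\mathcal N(0,\omega_v)\text{ independent}.$$
We write $\sigma_v$ for the variance of $X_v$ and $\sigma_{v|S}$ for its conditional variance given $X_S$. Correlations and partial correlations are $\rho_{uv}$ and $\rho_{uv|S}$. Hats denote sample versions.

Fix $0<a<1<b$ and $K>1$, and let $Q=[a,b]\times[1,K]$. In the *random model*, $G$ is uniform over all polytrees on $V$. Independently, the coefficients are uniform on $[-b,-a]\cup[a,b]$ and the error variances are uniform on $[1,K]$. After a common rescaling, the polytree simulations of [1, App. C.1] are the case $(a,b,K)=(1/2,2,3)$.

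### 3.3 Interventions

The *design* $\mathcal I$ is a known, nonrandom collection of at most $d$ targets $I\subseteq V$, with $\emptyset\in\mathcal I$. Interventions are perfect. In environment $I$, the equation of each $v\in I$ is replaced by $X_v\sim\mathcal N(0,\omega_*)$, where $\omega_*\ge1$. The graph $G_I$ is $G$ without the edges into $I$.

Environment $I$ supplies $n_I\ge w_*n$ of the $n$ independent samples. The constants $d$, $\omega_*$ and $w_*>0$ do not depend on $p$. A superscript $I$ marks the environment. Unless an environment has been fixed, quantities without a superscript are observational.

An *atom* is a maximal set of nodes that belong to exactly the same targets. Let $U$ be a largest atom. Throughout,
$$p\to\infty,\qquad |U|/p\to\tau,\qquad n=p^{\theta+o(1)}\quad\text{with }\theta>0.$$
Always $\tau\ge2^{1-d}$, and $\tau=1$ if only $o(p)$ nodes are ever targeted. Probabilities refer to the model and the data together, and "whp" means with probability tending to one.

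**Remark 3.1.** The simulations of [1] also shift the means of the targets. This does not affect Lemma 4.2 below, and centering a dataset removes the shifts at the cost of one sample. Our theorems therefore also hold with such shifts.

### 3.4 Three Exponents

Let $(\lambda,\omega)$ be a coefficient and an error variance from the random model, and put $z=\tau/(2\sqrt e)$. Define $\alpha,\alpha'>0$ by
$$\tfrac{\tau}{2}\,\mathbb E|\lambda|^{2\alpha}=1,\qquad z\,\mathbb E|\lambda|^{2\alpha'}=1.\tag{1}$$
Let $R$ be the event that $(1/|\lambda|,\omega/\lambda^2)\in Q$, and set
$$\phi(s)=z\,\mathbb E\big[|\lambda|^{2s};R\big].$$
This function is convex, satisfies $\phi(0)<1$, and tends to infinity as $s\to\pm\infty$. So $\phi(s)=1$ has two roots $s_-<0<s_+$. Define
$$\beta=s_+-s_-.\tag{2}$$

The map $(\ell,\omega)\mapsto(1/\ell,\omega/\ell^2)$ is an involution with Jacobian $\ell^{-4}$. Hence $\phi(s)=\phi(-2-s)$ and $\beta=2s_++2$. Since $\alpha<\alpha'<s_+$, we obtain
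$$2/\alpha>4/\beta.\tag{3}$$

## 4 Limits of Learning Random Polytrees with Interventions

The three theorems of this section are proved in Appendices B and C.

### 4.1 Learning a Skeleton by Aggregation

An *aggregation function* $f$ gives the pair $\{x,y\}$ the weight $f((\hat\rho^I_{xy})_{I\in\mathcal I})$. The estimate is the maximum weight spanning tree, with ties broken by independent uniform keys. We allow any measurable $f$. It may depend on $p$, on the sample sizes, on the design, and on the atoms of $x$ and $y$.

The three choices in [1] are the weighted mean $\sum_I(n_I/n)|\hat\rho^I_{xy}|$, the weighted median, and the *log-likelihood weight*
$$\sum_I\frac{n_I}{2}\,\psi(\hat\rho^I_{xy}),\qquad \psi(\rho)=-\log(1-\rho^2).$$

**Theorem 4.1.**

1. *If $\alpha\theta<2$, then every aggregation function has $\mathrm{SHD}\ge p^{1-\alpha\theta/2-o(1)}$ whp.*
2. *If $o(p)$ nodes are targeted, then the log-likelihood weight has $\mathbb E\,\mathrm{SHD}\le p^{1-\alpha\theta/2+o(1)}+o(1)$.*
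3. *Suppose that $p^{\kappa+o(1)}=o(p)$ nodes are targeted, where $0<\kappa\le1$. Put $\nu=\max\{1-\alpha\theta/2,\ \kappa-\alpha\theta/3\}$. Then the weighted mean has $\mathbb E\,\mathrm{SHD}\le p^{\nu+o(1)}+o(1)$. If $\nu>0$, it has $\mathrm{SHD}\ge p^{\nu-o(1)}$ whp.*

With $o(p)$ targeted nodes, the log-likelihood weight therefore has the best exponent of all aggregation functions, namely $2/\alpha$. The exponent of the weighted mean is $\max\{2,3\kappa\}/\alpha$. Targeting more nodes can make that estimator polynomially worse.

### 4.2 Reversing a Path

**Definition 4.1.** A *junction* $g$ is a directed path $x_0\to\dots\to x_L$ together with one more node $u$ and an edge $u\to x_j$, where $1\le j\le L$. We call $x_j$ its *apex*. A node of a subgraph of $G$ is *closed* if every edge of $G$ that points into it belongs to the subgraph.

Let $g$ be a junction in $M$ whose nodes are all closed. Write $\omega_i$ and $\sigma_i$ for the error variance and the variance of $x_i$. Write $\lambda_i$ for the coefficient of $x_{i-1}\to x_i$ and $\mu$ for that of $u\to x_j$. Put $t_i=\sigma_i/\sigma_{i-1}$. The *reversed model* $M^g$ is obtained by the following changes.

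- Each edge $x_{i-1}\to x_i$ becomes $x_i\to x_{i-1}$, with coefficient $\lambda_i/t_i$.
- The error variance of $x_{i-1}$ becomes $\omega_i/t_i$, and that of $x_L$ becomes $\sigma_L$.
- The edge $u\to x_j$ becomes $u\to x_{j-1}$, with coefficient $-\mathrm{sign}(\lambda_j)\,\mu/\sqrt{t_j}$.

This is a polytree model with a different skeleton. Let $P_M$ denote the law of all the data under $M$.

**Lemma 4.2.** *If the nodes of $g$ are all closed and lie in one atom, then*
$$\mathrm{KL}(P_M\,\|\,P_{M^g})\le n\,\frac{\mu^2\omega_u}{\omega_j}\cdot\frac{\omega_j+\mu^2\omega_u}{\sigma_j}.$$
*The map from the parameters of $M$ to those of $M^g$ is injective, with absolute Jacobian $t_j^{-1/2}\sigma_0/\sigma_L$.*

*Proof.* The other variables have the same conditional law given the junction in both models. If an environment targets the atom, the junction also has the same law in both. So it suffices to compare one observational sample of the junction.

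In both models the path variables form a Gaussian Markov chain. Induction from $x_L$ shows that their variances in $M^g$ are again $\sigma_i$. The covariances of neighbours are $c_i=\lambda_i\sigma_{i-1}=(\lambda_i/t_i)\sigma_i$ in both models. The two chains therefore have the same law.

Put $\tilde\omega=\omega_j+\mu^2\omega_u$, and consider the residuals
$$\xi=X_{x_j}-\lambda_jX_{x_{j-1}},\qquad \xi'=-\mathrm{sign}(\lambda_j)\sqrt{t_j}\,\big(X_{x_{j-1}}-(\lambda_j/t_j)X_{x_j}\big).$$
Both have variance $\tilde\omega$. Their correlation is $\varrho=|\lambda_j|/\sqrt{t_j}$, and $1-\varrho^2=\tilde\omega/\sigma_j$.

Given the path, $X_u$ is normal with variance $\omega_u\omega_j/\tilde\omega$ in both models. Its mean is $\mu\omega_u\xi/\tilde\omega$ in $M$ and $\mu\omega_u\xi'/\tilde\omega$ in $M^g$. The divergence per sample is thus $\mu^2\omega_u(1-\varrho)/\omega_j$, and $1-\varrho\le1-\varrho^2$.

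For the Jacobian, pass to the coordinates $(\omega_u,\mu,\sigma_0,c_1,\sigma_1,\dots,c_L,\sigma_L)$. This change of variables is injective and triangular, with determinant $\prod_{i=1}^L\sigma_{i-1}$. The corresponding determinant for $M^g$ is $\prod_{i=1}^L\sigma_i$. In these coordinates, reversal only multiplies $\mu$ by $\pm t_j^{-1/2}$. ∎

**Example 4.1.** Let $h\ge1$, $L=2h+1$, $j=h+1$ and $\omega_0=3$. For $1\le i\le h$, take $\omega_i=2$ and $\lambda_i^2=5/3-2/\sigma_{i-1}$, so that $\sigma_i=3(5/3)^i$. At the apex take $\omega_j=2$, $\mu=\omega_u=1$ and $\lambda_j^2=1-3/\sigma_h$. Then descend with the parameters $(3\lambda_i/5,\,6/5)$ for $i=h,\dots,1$.

This model and its reversal both lie in the ranges $(1/2,2,3)$. They have $p=2h+3$ nodes, and their divergence per sample is at most $\frac12(3/5)^h$. So in the worst case these ranges require exponentially many observational samples.

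### 4.3 Complete Learning Procedures

We first learn the families, which can be done in spite of large variances, and then choose their heads. Let $\delta=(\log p)/\sqrt n$, and fix an integer $k\ge1+350(\log b)/\theta$.

**Step 1.** For each $I$, build a graph $\hat\Gamma_I$ by joining $x$ and $y$ when
$$\max_{|S|\le k}\ \min_{w}\ |\hat\rho^I_{xy|S\cup\{w\}}|>\delta.$$
Here $S$ and $w$ range over subsets and elements of $V\setminus\{x,y\}$.

**Step 2.** For each block $B$ of $\hat\Gamma_\emptyset$, call $v\in B$ *admissible* if the following hold.

- (A) For every $I$, the set $B$ is a clique of $\hat\Gamma_I$ exactly when $v\notin I$.
- (B) We have $|\hat\rho_{xy}|\le\delta$ for all distinct $x,y\in B\setminus\{v\}$.
- (C) If $B=\{u,v\}$, then the absolute slope and the residual variance in the regression of $X_v$ on $X_u$ form a point within distance $\sqrt\delta$ of $Q$.

**Step 3.** Choose distinct admissible heads for the blocks, subject to one more condition.

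- (D) Every node with $\hat\sigma_v>2K$ is a head.

Give each head the rest of its block as parents. If no choice exists, return the empty graph.

We call this procedure P.1. Procedure P.2 omits (C) and (D), so it uses the data only through sample correlations. Step 3 is a bipartite matching problem, and both procedures run in time $n\,p^{O(k)}$.

### 4.4 The Optimal Sample Size

**Theorem 4.3.** *Suppose that $K>1/(1-a^2)$.*

1. *If $\beta\theta<1$, then every estimator satisfies $\mathbb P(\hat{\mathcal S}=\mathcal S)\to0$ and $\mathbb E\,\mathrm{SHD}\ge p^{1-\beta\theta-o(1)}$.*
2. *P.1 has $\mathbb E\,\mathrm{SHD}\le p^{1-\beta\theta+o(1)}+o(1)$. If $\beta\theta>1$, its output is $\mathcal I$-Markov equivalent to $G$ whp.*

*If instead $K<1/(1-a^2)$, then for every $\theta>0$ the output of P.1 is $\mathcal I$-Markov equivalent to $G$ whp.*

The skeleton and the $\mathcal I$-CPDAG therefore have the same optimal exponent. It jumps from $0$ to $1/\beta$ as $K$ crosses $1/(1-a^2)$. Above that value, no design with boundedly many experiments removes the polynomial cost, because $\tau\ge2^{1-d}$. By (3), the exponent of every aggregation function is more than four times the optimal one.

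The next result describes what is possible when the ranges are not assumed.

**Theorem 4.4.** *If $\alpha'\theta>1$, then the output of P.2 is $\mathcal I$-Markov equivalent to $G$ whp. If $\alpha'\theta<1$, then whp there is a polytree model $M'$, with unrestricted parameters and a different skeleton, such that $\mathrm{KL}(P_M\|P_{M'})=O(1/\log p)$.*

## 5 Numerical Values

For $(a,b,K)=(1/2,2,3)$, the condition $K>1/(1-a^2)=4/3$ holds. Integration turns (1) and (2) into
$$\tau\big(2^{2\alpha+1}-2^{-2\alpha-1}\big)=3(2\alpha+1),\qquad \tau\big(3^{(1+\beta)/2}+3^{(1-\beta)/2}-4\big)=3\sqrt e\,(\beta^2-1),$$
with $\alpha>0$ and $\beta>2$. The exponent $\alpha'$ solves the first equation with $\tau/\sqrt e$ in place of $\tau$.

| $\tau$ | Optimal, $1/\beta$ | Without the ranges, $1/\alpha'$ | Lower bound for aggregation, $2/\alpha$ |
|---|---|---|---|
| $1$ | 0.096 | 0.576 | 1.711 |
| $1/2$ | 0.081 | 0.412 | 1.033 |
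| $1/4$ | 0.071 | 0.326 | 0.766 |

With $o(p)$ targeted nodes, and below the respective thresholds, the expected SHD is about $p\,n^{-0.585}$ for the best aggregation function and $p\,n^{-10.45}$ for P.1. These statements hide factors $p^{o(1)}$, so they are not predictions for a particular $p$.

## 6 Conclusion

On the simulation model of [1] with $o(p)$ targeted nodes, the sample size for exact recovery can be reduced from about $p^{1.71}$ to about $p^{0.096}$, and the exponent can be reduced no further. Changing the aggregation function cannot achieve any part of this gain. Three questions remain open.

*Dense designs.* Theorem 4.3 is sharp for every $\tau$. For aggregation, we have matching upper bounds only when $o(p)$ nodes are targeted, and we have none for the median.

*Running time.* The polynomial in Step 1 has a large degree. We do not know whether the optimal exponent can be reached at the nearly quadratic cost of Chow–Liu.

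*Other experiments.* Soft interventions and adaptively chosen targets are not covered.

## Appendix A: Notes on Random Polytrees

Notation and basic facts:

a) The positive constants $c,C$ do not depend on $p$ and may change from line to line. All statements are for large $p$.

b) Let $\Delta=50\log p$. The event $\mathcal A$ says that every node has at most $\Delta$ ancestors and at most $\Delta$ descendants.

c) The event $\mathcal C$ says that $|\hat\rho^I_{xy|S}-\rho^I_{xy|S}|\le\delta$ and $|\hat\sigma^I_{x|S}/\sigma^I_{x|S}-1|\le\delta$ for all $I,x,y$ and all $|S|\le k+1$.

d) In a polytree, $\sigma_v=\sum_{x\in\mathrm{an}(v)}\omega_x\prod_e\lambda_e^2$, where the product runs over the path from $x$ to $v$. Hence $1\le\sigma^I_v\le\omega_*\sigma_v$. The correlation of two nodes is the product of the edge correlations along their path if that path is a trek, and is zero otherwise.

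e) The diagonal entry of the precision matrix at $x$ is $1/\omega_x+\sum_{y\in\mathrm{ch}(x)}\lambda_{xy}^2/\omega_y$. On $\mathcal A$ this gives $\sigma^I_{x|S}\ge1/(b^2\Delta)$ for all $I$ and all $S\not\ni x$.

**Lemma A.1.** *Let $F_1,\dots,F_h$ be oriented trees on disjoint subsets of $V$. Suppose that $F_i$ has $s_i$ nodes, of which $r_i$ are marked. Put $r=\sum r_i$ and $p'=p-\sum(s_i-1)$. The probability that $G$ contains every $F_i$ with all marked nodes closed is at most*
$$\Big(1-\frac r{2p}\Big)^{p'-2}\prod_{i=1}^h\Big(s_i-\frac{r_i}2\Big)(2p)^{1-s_i},$$
*with equality if $h=1$.*

*Proof.* Contract each $F_i$ to one node. A tree containing the $F_i$ corresponds to a tree on $p'$ nodes, together with a choice of endpoint in $F_i$ for each edge at the $i$th contracted node. An edge at a marked endpoint must point away from it, which has probability $1/2$.

Accordingly, give the contracted nodes the weights $w_i=s_i-r_i/2$, and give all other nodes weight $1$. This overcounts only edges between two marked nodes, which cannot arise when $h=1$. Cayley's weighted formula [18] states that
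$$\sum_T\prod_vw_v^{\deg_T v}=\Big(\prod_vw_v\Big)\Big(\sum_vw_v\Big)^{p'-2}.$$
Multiply by $2^{-\sum(s_i-1)}$ for the prescribed orientations, and divide by $p^{p-2}$. ∎

**Lemma A.2.** *Both $\mathbb P(\mathcal A^c)$ and $\mathbb P(\mathcal C^c)$ are $O(p^{-8})$.*

*Proof.* The ancestors of a node span a tree that is directed towards that node and has all its nodes closed. There are $\binom ps s^{s-1}$ such trees with $s$ nodes. We have
$$\binom ps\le(ep/s)^se^{-s(s-1)/(2p)},\qquad \Big(1-\frac s{2p}\Big)^{p-s-1}\le2e^{-s(p-s)/(2p)}.$$
By Lemma A.1, the expected number of nodes with exactly $s$ ancestors is at most $4p(\sqrt e/2)^s$. The sum over $s>\Delta$ is $O(p^{-8})$. The same bound holds for descendants by symmetry.

For $\mathcal C$ we use [19, Thm. II.13]. With probability at least $1-2e^{-t^2/2}$, the singular values of an $m\times r$ standard Gaussian matrix with $m\ge r$ lie within $\sqrt r+t$ of $\sqrt m$. Take $m=n_I$ and $t=\delta\sqrt{n_I}/10$. A union bound shows that, outside probability $e^{-c\log^2p}$,
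$$(1-\delta/3)\Sigma^I_J\preceq\hat\Sigma^I_J\preceq(1+\delta/3)\Sigma^I_J$$
for the covariance matrices of all sets $J$ of at most $k+3$ nodes.

These inequalities pass to Schur complements. After the population complement is scaled to unit diagonal, every entry has error at most $\delta/3$. Correlations then have error at most $(2\delta/3)/(1-\delta/3)\le\delta$. ∎

Now take a nonrandom collection of junctions with $L=O(\log p)$. For each of them, mark $r$ nodes and impose a condition, of probability $q$, on the parameters of its own nodes and edges. The junction *occurs* if $G$ contains it, the marked nodes are closed, and the condition holds. By Lemma A.1, this has probability
$$(1+o(1))\,(L+2-r/2)\,(2p)^{-L-1}e^{-r/2}q.$$
Summing over all labellings in $U$ of one shape $(L,j)$ gives the expected count
$$p^{1+o(1)}(\tau/2)^Le^{-r/2}q.\tag{4}$$

**Lemma A.3.** *Let $N$ be the number of junctions of the collection that occur. If $\mathbb EN\ge p^c$, then $N\ge\mathbb EN/2$ whp.*

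*Proof.* A junction in $G$ is determined by $(x_0,x_L,u)$, so $N\le p^3$. Each of its nodes is an ancestor or a descendant of its apex. On $\mathcal A$, a node is therefore the apex of at most $\Delta^3$ junctions, and each junction meets at most $4\Delta^5$ junctions.

By Lemma A.1, two disjoint junctions occur together with at most $1+o(1)$ times the product of their probabilities. Thus
$$\mathbb EN^2\le(1+o(1))(\mathbb EN)^2+4\Delta^5\,\mathbb EN+p^6\,\mathbb P(\mathcal A^c).$$
Chebyshev's inequality completes the proof. ∎

We also need a change of measure. Call a pair $(\lambda,\omega)$ a *step*, and let $Y=\log\lambda^2+\eta_0$ for a constant $\eta_0$. Suppose that $y\,\mathbb E[e^{sY};D]=1$ for some $0<y<1$, some $s\ne0$ and some set $D$ of steps. Let $\tilde{\mathbb P}$ make the steps independent with density $ye^{sY}\mathbf 1_D$ relative to their original law. By convexity in $s$, the mean $\tilde{\mathbb E}Y$ is nonzero and has the sign of $s$. For a stopping time $T$ and an event $E\subseteq\{T<\infty\}$ determined by time $T$,
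$$\sum_\ell y^\ell\,\mathbb P(E,\ T=\ell,\ \text{the first }\ell\text{ steps lie in }D)=\tilde{\mathbb E}\big[e^{-s(Y_1+\dots+Y_T)};E\big].\tag{5}$$

In particular, suppose that $y\,\mathbb E|\lambda|^{2s}=1$ with $s>0$, and stop when $\prod\lambda_i^2$ first reaches $H$. The overshoot is bounded. The law of large numbers under $\tilde{\mathbb P}$ gives, for large $H$,
$$\sum_{\ell\le C\log H}y^\ell\,\mathbb P\Big(\prod_{i\le\ell}\lambda_i^2\ge H\Big)\ge cH^{-s}.\tag{6}$$

## Appendix B: Proof of Theorem 4.1

### B.1 Lower Bounds

A *trap* is a junction with $j=L-1$ that meets the following conditions, where $v=x_{L-1}$ and $w=x_L$. The nodes $u$ and $w$ are closed, $\lambda_L>0$, and $\prod_{i<L}\lambda_i^2\ge H$. In an environment that targets none of its nodes, $\sigma^I_v\ge H$. Hence
$$(\rho^I_{uv})^2\le C/H,\qquad 1-(\rho^I_{vw})^2\le C/H,\qquad \rho^I_{uw|v}=0.\tag{7}$$

By (4) and (6), the expected number of traps in $U$ with $L\le C\log H$ is at least $p^{1-o(1)}H^{-\alpha}$. When this is a positive power of $p$, Lemma A.3 gives that many traps whp.

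On $\mathcal A$, the ancestor set of $w$ meets the corresponding set of at most $\Delta^4$ traps. So we can keep a fraction $\Delta^{-4}$ of the traps with disjoint ancestor sets. Given $M$, the data on their triples $(u,v,w)$ are independent.

If $\{u,w\}$ outranks $\{u,v\}$, then the spanning tree cannot contain both true edges $\{u,v\}$ and $\{v,w\}$. It remains to show that this happens at a constant fraction of the retained traps.

*Part 1.* Take $H=\sqrt n\log p$. Standardize the triple, which does not change sample correlations, and compare its law with the law obtained by exchanging $v$ and $w$.

If the environment targets $U$, the two laws agree. Otherwise they differ only in the conditional mean of $X_u$, which is $\rho_{uv}X_v$ in one and $\rho_{uv}X_w$ in the other. By (7), the divergence per sample is
$$\frac{\rho_{uv}^2(1-\rho_{vw})}{1-\rho_{uv}^2}\le\frac C{H^2}.$$
The total divergence is $o(1)$. The exchange swaps the weights of $\{u,v\}$ and $\{u,w\}$, because $v$ and $w$ lie in the same atom. By Pinsker's inequality, $\{u,w\}$ ranks higher with probability $1/2-o(1)$. Independence across the retained traps proves part 1.

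*Lower bound in part 3.* By part 1, only the term $\kappa-\alpha\theta/3$ remains, and we may assume it is positive. Here $U$ is the set of untargeted nodes. Take $H=n^{1/3}\log p$, and use traps in which $v$ is a targeted node and all other nodes lie in $U$. There are $p^{\kappa+o(1)}$ choices for the label of $v$, so the same count gives $p^{\kappa-o(1)}H^{-\alpha}$ retained traps whp.

If $v\notin I$, use the identity
$$\hat\rho_{uw}=\hat\rho_{uv}\hat\rho_{vw}+\hat\rho_{uw|v}\sqrt{(1-\hat\rho_{uv}^2)(1-\hat\rho_{vw}^2)}.$$
On $\mathcal C$, the bounds (7) give $|\hat\rho^I_{uv}|\le CH^{-1/2}$ and $1-(\hat\rho^I_{vw})^2=\hat\sigma^I_{w|v}/\hat\sigma^I_w\le C/H$. Therefore
$$|\hat\rho^I_{uv}|-|\hat\rho^I_{uw}|\le C(H^{-3/2}+\delta H^{-1/2})=o(n^{-1/2}).$$

If $v\in I$, then $X_u$ is independent of $(X_v,X_w)$, and $|\rho^I_{vw}|\le1-c$. Given the samples of $v$ and $w$, we can write
$$(\hat\rho^I_{uv},\hat\rho^I_{uw})=(Z\cdot e_1,\ Z\cdot e_2)/\|Z\|.$$
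Here $Z$ is standard Gaussian in $\mathbb R^{n_I}$, and $e_1,e_2$ are unit vectors with $e_1\cdot e_2=\hat\rho^I_{vw}$. With probability at least $c$, we have $|Z\cdot e_1|\le1$, $|Z\cdot e_2|\ge3$ and $\|Z\|\le2\sqrt n$. In that case $|\hat\rho^I_{uw}|-|\hat\rho^I_{uv}|\ge n^{-1/2}$.

This happens in all environments that target $v$ with probability at least $c^d$, independently across the retained traps. On $\mathcal C$, the weighted mean then prefers $\{u,w\}$. ∎

### B.2 Upper Bounds

Here $\tau=1$. Call an edge *$H$-heavy* if one of its endpoints has variance above $H$. On $\mathcal A$, fact d) shows that such an endpoint ends a directed path of length $\ell<\Delta$ with $\prod\lambda_e^2\ge H/(K\Delta)$.

The expected number of directed paths of length $\ell$ is at most $p(\ell+1)2^{-\ell}$, and $\mathbb E|\lambda|^{2\alpha}=2$. Degrees are at most $2\Delta$ on $\mathcal A$. Markov's inequality therefore gives
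$$\mathbb E\big[\#\{H\text{-heavy edges}\};\mathcal A\big]\le p^{1+o(1)}H^{-\alpha}.\tag{8}$$

Work on $\mathcal A\cap\mathcal C$, whose complement contributes $o(1)$ to $\mathbb E\,\mathrm{SHD}$. The SHD is twice the number of missed edges. An edge $\{u,v\}$ is selected if it outranks every other pair $\{x,y\}$ across the cut that it defines in $\mathcal S$. Name the nodes so that $x$ is on the side of $u$, and $y\ne v$ is on the side of $v$.

Fix an environment $I$. If $\rho_{xy}=0$, then $\psi(\hat\rho_{uv})-\psi(\hat\rho_{xy})\ge\hat\rho_{uv}^2-2\delta^2$. Otherwise the path from $x$ to $y$ is a trek of $G_I$. Then $\rho_{uy|v}=0$, and also $\rho_{xy|u}=0$ if $x\neq u$. We use the chain rule
$$\psi(\hat\rho_{uv})+\psi(\hat\rho_{uy|v})=\psi(\hat\rho_{uy})+\psi(\hat\rho_{uv|y})$$
and the same rule for $(y,u,x)$. Together they give
$$\psi(\hat\rho_{uv})-\psi(\hat\rho_{xy})\ge\hat\rho_{uv|y}^2-4\delta^2.$$
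In both cases the difference is at least $-4\delta^2$.

Suppose now that the edge is present in $G_I$ and is not $H$-heavy. Facts d) and e) give
$$\rho_{uv}^2\ge c/H,\qquad 1-\rho_{vy}^2=\sigma_{v|y}/\sigma_v\ge c/(\Delta H).\tag{9}$$
On a trek, $\rho_{uv|y}^2\ge\rho_{uv}^2(1-\rho_{vy}^2)$. With $H=H_1=\sqrt n/\log^2p$, the difference is therefore at least $c\,\delta^2\log p$ in both cases.

This applies to the observational environment. So the log-likelihood weight selects every edge that is not $H_1$-heavy, and (8) proves part 2.

For the weighted mean, first take an edge that is not $H_1$-heavy and points into an untargeted node. It wins in every environment, so it is selected.

Next take an edge that is not $H_2$-heavy, where $H_2=n^{1/3}/\log^2p$. The population gap $|\rho_{uv}|-|\rho_{xy}|$ is nonnegative in every environment. By (9), in the observational environment it is at least
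$$|\rho_{uv}|(1-|\rho_{vy}|)\ge c/(\Delta H_2^{3/2})\ge c\,\delta\log p.$$
So this edge is also selected.

A missed edge is thus either $H_1$-heavy, or $H_2$-heavy and directed into a targeted node. The random model is invariant under relabelling, so the latter restriction multiplies (8) by $p^{\kappa-1+o(1)}$. This completes part 3. ∎

## Appendix C: Proofs of Theorems 4.3 and 4.4

A step $(\lambda,\omega)$ taken from variance $\sigma$ multiplies the variance by $t=\lambda^2+\omega/\sigma$. Its *reversal* is $(|\lambda|/t,\omega/t)$. For $\eta>0$, choose $\sigma_*=\sigma_*(\eta)>3K$ such that every step from $\sigma\ge\sigma_*$ satisfies
$$\lambda^2\le t\le\lambda^2e^\eta,\qquad \big\|(|\lambda|/t,\omega/t)-(1/|\lambda|,\omega/\lambda^2)\big\|\le\eta/2.\tag{10}$$

Consider the closed $\eta$-ball around $(1/|\lambda|,\omega/\lambda^2)$. Let $R_\eta$ be the set of steps for which this ball lies in $Q$, and $R^\eta$ the set of steps for which it meets $Q$. As $\eta\to0$, both indicators converge almost surely to the indicator of $R$.

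### C.1 Lower Bounds

For a junction of shape $(L,j)$ with all nodes closed, let $q_{L,j}$ be the probability that $\sigma_j\ge H$ and that all reversed parameters lie in the allowed ranges.

**Lemma C.1.** *Let $K>1/(1-a^2)$ and $\epsilon>0$. There is a constant $C$ such that, for large $H$,*
$$\sum_{j\le L\le C\log H}z^Lq_{L,j}\ge H^{-\beta-\epsilon}.$$

*Proof.* Choose $1<\omega^\circ<\sigma^\circ<K$ with $1-\omega^\circ/\sigma^\circ>a^2$. From any $\sigma\ge\sigma^\circ$, a step with $\omega=\omega^\circ$ and $t=1$ has $\lambda^2=1-\omega^\circ/\sigma$. The point $(|\lambda|,\omega)$ equals its reversal and stays in a compact subset of the interior of $Q$.

So there is a small $\zeta>0$ with the following property. From any $\sigma\ge\sigma^\circ$, every step with $|\omega-\omega^\circ|\le\zeta$ and $\zeta/2\le|t-1|\le\zeta$ lies in the allowed ranges, as does its reversal. Call these steps *gentle*. Gentle steps with $t>1$ have probability at least $c$, uniformly in $\sigma$, and so do gentle steps with $t<1$.

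We build the path in five stages and give each step an extra factor $z$. Each stage ends at a stopping time, so uniform lower bounds on the weights of the stages multiply.

*Start.* Take $\omega_0\in[\sigma^\circ,K]$, and take gentle steps upwards until the variance reaches $\sigma_*$. The number of steps is bounded, so this stage has weight at least $c$.

*Ascent.* Take steps in $R_\eta$ until the variance reaches $H$, and require that it stay at least $\sigma_*$. By (10), the reversals lie in $Q$. Apply (5) with $Y=\log\lambda^2$ and the root $s>0$ of $z\,\mathbb E[e^{sY};R_\eta]=1$.

The tilted drift is positive. So with tilted probability at least $c$, all partial sums of $Y$ are nonnegative and reach $\log H$ within $C\log H$ steps. Since $t\ge\lambda^2$, the stage then succeeds. At its end, $\prod\lambda_i^2\le\prod t_i\le CH$. Its weight is at least $cH^{-s}$.

*Apex.* Take $\lambda_j\in[1,1+\zeta]$, $|\omega_j-\omega^\circ|\le\zeta$ and $|\mu-1|\le\zeta$. For large $H$ we have $1\le t_j\le1+3\zeta$. If $\zeta$ was chosen small enough, the reversed parameters are allowed. Now $H\le\sigma_j\le CH$, and this stage has weight at least $c$.

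*Descent.* Take steps in $R_\eta$ until the variance falls below $\sigma_*$. Apply (5) with $Y=\log\lambda^2+\eta$ and the root $s'<0$ of $z\,\mathbb E[e^{s'Y};R_\eta]=1$.

The tilted drift is negative, and $\log t\le Y$. So with tilted probability at least $1/2$, the stage ends within $C\log H$ steps. At its end, $e^{\sum Y_i}\ge\prod t_i\ge c/H$. Its weight is at least $cH^{s'}$.

*Finish.* Take gentle steps downwards while the variance exceeds $K$. This stage has weight at least $c$, and it ends with $\sigma_L\in[1,K]$.

The total weight is at least $cH^{s'-s}$. As $\eta\to0$, the two convex functions that define $s$ and $s'$ converge pointwise to $\phi$. Hence $s\to s_+$ and $s'\to s_-$. ∎

*Proof of Theorem 4.3, part 1.* By conditioning on any internal randomness, we may assume that the estimator is deterministic. Put $H=n\log p$.

For a junction $g$ in $U$ with $L\le C\log H$, let $D_g$ be the set of models in which $g$ occurs with all nodes closed, with $\sigma_j\ge H$, and with allowed reversed parameters. Let $N$ be the number of $g$ with $M\in D_g$. By (4) and Lemma C.1,
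$$\mathbb EN\ge p^{1-(\beta+\epsilon)\theta-o(1)}.$$
Choose $\epsilon$ so small that the exponent is positive.

For $M\in D_g$, Lemma 4.2 shows that $P_M$ and $P_{M^g}$ have total variation distance $o(1)$, uniformly. The Jacobian in that lemma is at least $K^{-3/2}$, because $\sigma_0\ge1$, $\sigma_L\le K$ and $t_j\le K$. The law $\pi$ of the random model has constant density. With $D_g'=\{M^g:M\in D_g\}$, it follows that
$$\int_{D_g}F(M^g)\,\pi(dM)\le K^{3/2}\int_{D'_g}F(M)\,\pi(dM)\qquad\text{for all }F\ge0.\tag{11}$$

The pair $e_g=\{u,x_j\}$ is the only edge of the skeleton of $M$ that is missing from $M^g$. For a model in $\mathcal A$ and a given pair $e$, at most $2\Delta^2$ junctions have $e_g=e$ and $M\in D_g$. The same bound holds for $D'_g$. Indeed, one end of the path is an ancestor of $x_j$ and the other is a descendant. Outside $\mathcal A$, each count is at most $p^3$ in total.

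*Expected distance.* For $M\in D_g$,
$$P_M(e_g\notin\hat{\mathcal S})+P_{M^g}(e_g\in\hat{\mathcal S})\ge1/2.$$
Integrate over $D_g$, apply (11) to the second term, and sum over $g$. Each wrongly estimated pair is counted $O(\Delta^2)$ times on $\mathcal A$. Hence
$$\mathbb EN\le C\Delta^2\,\mathbb E\,\mathrm{SHD}+o(1).$$
Since $\epsilon$ is arbitrarily small, the bound on $\mathbb E\,\mathrm{SHD}$ follows.

*Exact recovery.* Let $f_M$ be the density of $P_M$. Let $N'$ count the $g$ with $M\in D_g$ for which $f_{M^g}\ge f_M/2$ at the observed data. Each such inequality fails with probability at most twice the total variation distance. Markov's inequality and Lemma A.3 give $N'\ge\mathbb EN/4$ whp.

Write $\mathcal S(M)$ for the skeleton of $M$. Then
$$\mathbb E[N';\hat{\mathcal S}=\mathcal S]\le2\sum_g\int_{D_g}P_{M^g}\big(\hat{\mathcal S}\setminus\mathcal S(M^g)=\{e_g\}\big)\,\pi(dM).$$
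By (11), the right side is at most
$$C\,\mathbb E\,\#\big\{g:\ M\in D'_g,\ \hat{\mathcal S}\setminus\mathcal S=\{e_g\}\big\}\le C\Delta^2.$$
Therefore $\mathbb P(\hat{\mathcal S}=\mathcal S)\le C\Delta^2/\mathbb EN+o(1)\to0$. ∎

*Proof of the second claim of Theorem 4.4.* Put $H=n\log p$. Consider junctions in $U$ with $j=L$, all nodes closed, and $\prod\lambda_i^2\ge H$. By (4), and by (6) with $y=z$, their expected number is at least $p^{1-\alpha'\theta-o(1)}$. By Lemma A.3, one of them occurs whp. Lemma 4.2 shows that $M'=M^g$ has the required property. ∎

### C.2 Upper Bounds

We work on $\mathcal A\cap\mathcal C$. The output is always a forest, so the complement contributes $o(1)$ to $\mathbb E\,\mathrm{SHD}$.

**Lemma C.2.** *For every $I$, the graph $\hat\Gamma_I$ is the moral graph of $G_I$.*

*Proof.* Fix $I$. If $x$ and $y$ are not adjacent in the moral graph, then some node $w$ separates them, trivially so if they lie in different components. By the global Markov property, $\rho_{xy|S\cup\{w\}}=0$ for every $S$. So $x$ and $y$ are not joined.

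Now let $x$ and $y$ belong to the family of $v$ in $G_I$. Call a parent of $v$ *strong* if its variance exceeds $n^{1/3}$. A node with $h$ ancestors has variance at most $Chb^{2h}$. So a strong parent has at least $\theta\log p/(7\log b)$ ancestors. Different parents have disjoint sets of ancestors, so there are at most $k-1$ strong parents.

Let $S$ consist of $v$ and its strong parents, with $x$ and $y$ removed. Let $w$ be arbitrary, and put $J=S\cup\{x,y,w\}$.

Deleting the edges into $v$ splits $\mathcal S$ into components $V_u$, one for each $u\in\mathrm{pa}(v)$, and a component $V_v$. The density of $X_J$ factors as
$$\Big(\prod_{u\in\mathrm{pa}(v)}f(X_{J\cap V_u})\Big)\cdot f(X_v\mid X_{J\setminus V_v})\cdot f(X_{(J\cap V_v)\setminus\{v\}}\mid X_v).$$
Only the middle factor involves both $x$ and $y$. It is Gaussian with mean $\sum_u\lambda_{uv}\mathbb E[X_u\mid X_{J\cap V_u}]$, so each parent in $J$ enters with its own coefficient. Its variance is at most $K+b^2\Delta n^{1/3}$, because $J$ contains all strong parents.

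Hence $|(\Sigma_J^{-1})_{xy}|\ge c/(\Delta n^{1/3})$. By fact e), the diagonal entries of $\Sigma_J^{-1}$ are at most $b^2\Delta$. Thus
$$|\rho_{xy|S\cup\{w\}}|\ge c/(\Delta^2n^{1/3})>2\delta,$$
and $x$ and $y$ are joined. ∎

*The true heads are a valid choice.* By Lemma C.2, the blocks are the true families. The true heads satisfy (A), because an intervention removes a family exactly when it targets the head. They satisfy (B), because parents are independent. They satisfy (D), because sources have variance at most $K$.

In a family of size two, $\rho^2\ge a^2/(a^2+K)$, and the slopes and residual variances are bounded in both directions. They are therefore estimated with error $O(\delta)$ in both directions. This gives (C).

*Errors lie on alternating paths.* The true heads and the chosen heads are two matchings in the incidence tree, and both cover every family. Their symmetric difference consists of disjoint paths
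$$x_0,\ B_1,\ x_1,\ \dots,\ B_L,\ x_L,$$
where $B_i$ has true head $x_i$ and chosen head $x_{i-1}$. The node $x_0$ is a source of $G$, and $x_L$ is not a chosen head. In $G$ we have $x_0\to\dots\to x_L$, so $L<\Delta$. By (A), all the $x_i$ lie in one atom.

Call such a path *bad* if some $B_i$ has at least three elements. Only bad paths change the skeleton, and each contributes at most $2\Delta^2$ to the SHD.

If there is no bad path, then the output has the skeleton and the v-structures of $G$. By (A), it also has the skeleton of $G_I$ once the edges into $I$ are deleted, for every $I$. For designs that contain $\emptyset$, these conditions characterize $\mathcal I$-Markov equivalence [20, Thm. 10]. It remains to count bad paths.

*A bad path reaches a large variance.* Suppose that $|B_i|\ge3$. By (B), every parent $u\ne x_{i-1}$ of $x_i$ has $|\rho_{ux_i}|\le2\delta$. Equivalently, $\lambda_{ux_i}^2\sigma_u\le4\delta^2\sigma_i$. This gives
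$$\sigma_i\ge a^2/(4\delta^2),\qquad \sigma_i\le b^2\sigma_{i-1}+4\Delta\delta^2\sigma_i+K.$$
Consequently,
$$\min\{\sigma_{i-1},\sigma_i\}\ge H:=a^2/(8b^2\delta^2)=p^{\theta-o(1)}.$$

Let $j_1$ and $j_2$ be the first and last indices with $|B_i|\ge3$. For $i<j_1$ and for $i>j_2$, the node $x_i$ has no parent off the path. For P.1, condition (C) places the reversals of these steps within $2\sqrt\delta$ of $Q$. Condition (D) gives $\sigma_L\le3K$.

*The case $K<1/(1-a^2)$.* On a bad path of P.1, some $i<j_1$ has $\sigma_{i-1}\le K<\sigma_i$. Then $t_i>1$, and
$$1=\Big(\frac{\lambda_i}{t_i}\Big)^2t_i+\frac{\omega_i/t_i}{\sigma_{i-1}}\ge a^2+\frac1K-o(1)>1.$$
So there is no bad path. This proves the last claim of Theorem 4.3.

*Counting bad paths of P.1.* Fix $s_-<s'<0<s<s_+$. Choose $\eta$ so small that
$$z\,e^{s\eta}\,\mathbb E[|\lambda|^{2s};R^\eta]\le1,\qquad z\,\mathbb E[|\lambda|^{2s'};R^\eta]\le1.\tag{12}$$

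On a bad path, let $i_0$ be the last index before $j_1$ with $\sigma_{i_0}<\sigma_*$. Let $i_1$ be the first index after $j_2$ with $\sigma_{i_1}<\sigma_*$. Then $\sigma_{i_0+1}\le b^2\sigma_*+K$. By (10), the subpath from $x_{i_0+1}$ to $x_{i_1}$ has three consecutive parts.

1. It begins with $\ell_1$ steps in $R^\eta$ that lead into closed nodes and satisfy $\prod(\lambda_i^2e^\eta)\ge cH$.
2. It continues with $\ell_2$ steps from $x_{j_1-1}$ to $x_{j_2}$, on which we impose nothing.
3. It ends with $\ell_3$ steps in $R^\eta$ that lead into closed nodes and satisfy $\prod\lambda_i^2\le\sigma_*/H$.

The parameter conditions in parts 1 and 3 involve disjoint sets of parameters. Let $q_1$ and $q_3$ be their probabilities. Markov's inequality and (12) give
$$z^{\ell_1}q_1\le CH^{-s},\qquad z^{\ell_3}q_3\le CH^{s'}.$$

There are at most $2^d$ atoms, each of size at most $|U|$. By Lemma A.1, the expected number of such subpaths with given lengths is at most
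$$p^{1+o(1)}\,(z^{\ell_1}q_1)\,(\tau/2)^{\ell_2}\,(z^{\ell_3}q_3)\le p^{1+o(1)}H^{s'-s}.$$
There are at most $\Delta^3$ choices of lengths, and distinct bad paths give distinct subpaths. Now let $s\uparrow s_+$ and $s'\downarrow s_-$. The expected number of bad paths on $\mathcal A\cap\mathcal C$ is then at most $p^{1-\beta\theta+o(1)}$. This proves part 2 of Theorem 4.3.

*Counting bad paths of P.2.* A bad path still contains part 1, without the restriction to $R^\eta$. For $0<s<\alpha'$, choose $\eta$ with $z\,e^{s\eta}\,\mathbb E|\lambda|^{2s}\le1$. The same calculation bounds the expected number of bad paths by $p^{1-s\theta+o(1)}$. Letting $s\uparrow\alpha'$ proves the first claim of Theorem 4.4. ∎
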